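# Standard Errors and Confidence Intervals for Loss Comparisons in Misspecified Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop inference for the difference between the realized average squared errors of two principal components estimators that use fixed, possibly misspecified, numbers of factors. The asymptotic results assume that the dimensions $n$ and $T$ are comparable. First, we propose an estimator of the difference and its standard error. The idiosyncratic terms may be non-Gaussian, heteroskedastic, and correlated both serially and cross-sectionally in an unknown way, provided that they have light tails and their dependence is confined to known small neighborhoods. The $t$-ratio is asymptotically standard normal if the entries of the common component are nearly bounded, the factors omitted from the larger model are weak, and the sample eigenvalues and eigenvectors pass an observable check. Second, for Gaussian idiosyncratic terms with any known nonsingular covariance, we give a confidence interval that is valid in finite samples for every common component. Third, if this covariance is well conditioned and the compared factors are weak, the difference can be estimated uniformly at rate $n^{-4/3}$. This rate cannot be improved, even for one factor against none in white noise.

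JEL codes: C12, C38, C52

Key words: factor model, weak factors, loss estimation, standard errors, cross-validation, minimax rate.

## 1 Introduction

When factors are weak, estimating all of them need not give the most accurate estimate of the common component. Onatski (2015) therefore proposed to compare factor models by their estimated squared errors. His comparisons come without a measure of sampling uncertainty. He qualifies his empirical findings for this reason, and poses the derivation of standard errors as an open problem. Moreover, under weak factors his estimators are consistent only if either serial or cross-sectional idiosyncratic correlation is absent. This paper provides standard errors and confidence intervals that allow for both kinds of correlation.

Consider the model
$$X=S+e,$$
where $X$ is an $n\times T$ matrix of data, $S=\Lambda F'$ is a non-random common component, and $e$ is a matrix of idiosyncratic terms. Let $X=\sum_j s_ju_jv_j'$ be a singular value decomposition with $s_1\ge s_2\ge\dots$. The principal components estimator with $p$ factors and its loss are
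$$\hat S_p=\sum_{j\le p}s_ju_jv_j',\qquad L_p=|\hat S_p-S|^2/(nT).$$
Here $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of arrays, and $\|\cdot\|$ will denote the spectral norm.

Fix $0\le q<p<\min(n,T)$ and put $g=\hat S_p-\hat S_q$. Our object of interest is the realized loss difference
$$\Delta=nT(L_p-L_q)=|g|^2-2\langle S,g\rangle=-|g|^2+2\langle e,g\rangle.\tag{1}$$
Under weak factors, $\Delta$ is of order $n$, and the errors of Onatski's estimators are shown to be $o_P(n)$.

We obtain three results. Proposition 1 gives an estimator of $\Delta$ with an asymptotically normal $t$-ratio. Under weak factors, its error is of order $n^{1/2+o(1)}$. It requires light-tailed, locally dependent errors, a mild restriction on $S$, and sample eigenvalues and eigenvectors that pass a check. It does not require Gaussianity, stationarity, a Kronecker covariance, or any relation between $S$ and the covariance of $e$.

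The other two results assume Gaussian errors with known covariance and dispense with the check. Proposition 2 gives an interval that is valid for all $n$, $T$ and $S$. It thus covers strong, weak, tied and undetectable factors, as well as factors at the detection threshold. Proposition 3 shows that, for well-conditioned covariances and weak compared factors, the worst-case estimation error is of order $n^{2/3}$. It also gives a matching lower bound for white noise and $(q,p)=(0,1)$.

The closest earlier result on inference is due to Choi, Taylor and Tibshirani (2017). They give exact intervals for $u_p'Sv_p$, and hence for $L_p-L_{p-1}$, when the errors are i.i.d. Gaussian. With covariance $\Sigma$, their conditioning argument leads to $\langle u_pv_p',\Sigma^{-1}S\rangle$, which does not determine the loss. Also for white noise, Bao, Ding and Wang (2021) find the fluctuations of singular vectors above the threshold, and Bykhovskaya, Gorin and Sodin (2025) give intervals for the factor strength that remain valid at the threshold. Nadakuditi (2014) and Donoho, Gavish and Romanov (2023) allow correlated noise, but their results are of first order and need rotational invariance of the signal or the noise.

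Our estimator in Section 2 combines Wold's (1978) cross-validation over entries with the deletion of neighbors, as in Burman, Chow and Nolan (1994). Its variance has the form that Bellec and Zhang (2021, 2023) derive for Stein's (1981) estimator in Gaussian models. Kline, Saggio and Sølvsten (2020) develop leave-out inference for quadratic forms in linear regression. Other borrowed ideas are credited where they are used.

Section 2 derives the standard errors. Section 3 studies inference without separated eigenvalues. Section 4 concludes. The Appendix contains the proofs.

## 2 Standard errors under unknown correlation

In all asymptotic statements, $p$ and $q$ are fixed and $n/T\to\gamma\in(0,\infty)$. We call the pairs $(i,t)$ *cells*, denote them by $a,b,c,d$, and identify $n\times T$ matrices with vectors indexed by cells. Let
$$\rho_m=(s_m-s_{m+1})/s_m,\qquad \rho=\min(\rho_q,\rho_p),$$
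where $\rho_0=1$, and $\rho_m=0$ if $s_m=0$. Where $\rho>0$, the matrix $g$ is the gradient with respect to $X$ of the smooth function $\varphi=\varphi_p-\varphi_q$, with $\varphi_m=\sum_{j\le m}s_j^2/2$. Let $H=\nabla g$. This symmetric $nT\times nT$ matrix is given explicitly in Subsection 5.1.

The researcher specifies a symmetric and reflexive relation $a\sim b$, read "$a$ and $b$ are neighbors". For example, neighbors may be cells that belong to the same small industry and to nearby dates. Let $K=K_n\ge2$ satisfy $K=n^{o(1)}$.

**A1** Each cell has at most $K$ neighbors. Further, $e=e^0+e^1$, where $n^M|e^1|\overset{p}{\to}0$ for every $M$, and:

(i) $Ee^0_a=0$, $|e^0_a|\le K$, and the covariance matrix $\Sigma$ of $e^0$ satisfies $\Sigma\ge I/K$;

(ii) each $e_a^0$ is a function of at most $K$ members of a family of independent shocks, and cells that are not neighbors share no shocks.

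Neither the functions nor the distributions of the shocks are known. The remainder $e^1$ accommodates unbounded shocks and infinite moving averages. For instance, A1 holds with neighborhoods of radius $2\ln^2n$ for linear filters in $(i,t)$ of independent, uniformly sub-exponential shocks, if the coefficients decay geometrically and the covariance is bounded below. The coefficients may differ from cell to cell.

**A2** $\max_a|S_a|\le K$ and $\sum_{j>p}s_j^2(S)\le Kn$.

The first $p$ factors may thus be any mixture of strong and weak ones. There may be any number of further factors, provided that they are jointly weak.

Let $\hat e=X-\hat S_p$. Let $X^{(a)}$ be the matrix $X$ in which the entries at all neighbors of $a$, including $a$ itself, are replaced by the corresponding entries of $\hat S_p$. Define
$$\hat\Delta=-|g|^2+2\sum_a\hat e_a\left[g_a(X)-g_a(X^{(a)})\right],\tag{2}$$
$$\hat\sigma^2=\left|\langle g,\hat\Sigma g\rangle+\operatorname{tr}[(\hat\Sigma H)^2]\right|,\qquad \hat\Sigma_{ab}=\hat e_a\hat e_b\mathbf 1[a\sim b].$$
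The counterpart of $\hat\sigma^2$ that uses the true covariance is
$$\sigma^2=\langle g,\Sigma g\rangle+\operatorname{tr}[(\Sigma H)^2].\tag{3}$$
Finally, consider the observable event
$$\mathcal D=\left\{\rho\ge 1/K,\quad s_p\ge\sqrt n/K,\quad \max_{j\le p}\max(\|u_j\|_\infty,\|v_j\|_\infty)\le Kn^{-2/5}\right\}.$$
It says that the scree plot has gaps at $q$ and $p$, and that no principal component is concentrated on a few series or dates.

**Proposition 1** *Suppose that A1 and A2 hold.*

*(i) If $\liminf\Pr(\mathcal D)>0$, then $\hat\sigma/\sigma\overset{p}{\to}1$, $\sigma\le n^{o(1)}s_{q+1}$ with probability approaching one, and*
$$\frac{\hat\Delta-\Delta}{2\hat\sigma}\overset{d}{\to}N(0,1).$$

*(ii) With no condition on $\Pr(\mathcal D)$,*
$$\limsup\Pr\left(\mathcal D\text{ occurs and }|\hat\Delta-\Delta|>2z_{\alpha/2}\hat\sigma\right)\le\alpha,$$
*where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $N(0,1)$.*

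By part (ii), a researcher who reports the interval only when $\mathcal D$ occurs makes a false report with asymptotic probability at most $\alpha$. Note that $\hat\Sigma$ is not consistent for $\Sigma$, since each of its entries is based on one observation.

The first term of (3) is what one would obtain by treating the fitted values as fixed. It is the analog of the variance in central limit theorems for cross-validation of stable algorithms (Bayle et al, 2020). Under weak factors the second term is of the same order.

As an example, let the errors be i.i.d. $N(0,1)$, $n=T$, and $(q,p)=(0,1)$. Let there be one factor with $F'F=T$, $\Lambda'\Lambda=\delta>1$, and bounded entries of $F$ and $\sqrt n\Lambda$. It is well known that $s_1/\sqrt n\to\sqrt\delta+1/\sqrt\delta$ and $s_2/\sqrt n\to2$, and that the numbers $\pm s_k/\sqrt n$ follow the semicircle law. By rotational invariance of the errors, $\Pr(\mathcal D)\to1$ for a large fixed $K$. The formulae of Subsection 5.1 give
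$$\frac{\sigma^2}{\langle g,\Sigma g\rangle}=1+\frac1{s_1^2}+\sum_{k>1}\left[\frac1{(s_1-s_k)^2}+\frac1{(s_1+s_k)^2}\right]\overset{p}{\to}\frac{\delta+1}{\delta-1}.$$
By Corollary 2 of Onatski (2015), the two models have the same first-order loss at $\delta=3$. At this point, omitting the second term halves the variance, and a nominal 95% interval has asymptotic coverage of about 83%.

## 3 Inference without separated eigenvalues

### 3.1 Finite sample confidence intervals

The event $\mathcal D$ typically fails when the $p$-th factor is absent, undetectable, or close to the detection threshold. To cover these cases, we remove all restrictions on $S$ and assume more about the errors.

**A1g** $e\sim N(0,\Sigma)$, where $\Sigma$ is a known positive definite $nT\times nT$ matrix.

Under A1g we can use Stein's estimator
$$\tilde\Delta=-|g|^2+2\operatorname{tr}(\Sigma H),$$
whose white noise version is studied by Hansen (2018). Let $\sigma$ be as in (3), and let $\kappa=\|\Sigma\|/\rho$. Both are observable.

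**Proposition 2** *Under A1g, for all $n$, $T$, $S$, and every real $\lambda$,*
$$E\left\{\mathbf 1[|\lambda|\kappa<1]\exp\left(\lambda\frac{\tilde\Delta-\Delta}{2}-\frac{\lambda^2\sigma^2}{2(1-|\lambda|\kappa)}\right)\right\}\le1.\tag{4}$$
*Consequently, for $\alpha\in(0,1)$, $k=\lceil\log_2((\sigma+\kappa)/\|\Sigma\|)\rceil$ and $x=\ln(2k(k+1)/\alpha)$,*
$$\Pr\left(|\tilde\Delta-\Delta|\le3\sigma\sqrt{2x}+4\kappa x\right)\ge1-\alpha.\tag{5}$$

Inequality (4) is a Bernstein bound whose variance and scale are computed from the data. Its variance is the same $\sigma^2$ as in Proposition 1. Interval (5) is conservative, and it widens automatically as the gaps in the scree plot close. If $\Sigma$ is only known to lie in a confidence region of level $1-\alpha'$, the union of the intervals over that region has level $1-\alpha-\alpha'$.

Bonferroni's inequality gives a confidence set for the best number of factors.

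**Corollary 1** *Let A1g hold and $1\le r_{\max}<\min(n,T)$. Form interval (5) for all $0\le q<p\le r_{\max}$, with $\alpha$ divided by the number of pairs. Discard each candidate that some interval shows to be strictly worse than another. For every $S$, with probability at least $1-\alpha$, the remaining set contains all minimizers of $L_p$ over $0\le p\le r_{\max}$.*

### 3.2 The best possible accuracy

The length of (5) is governed by
$$G_m=\sum_{k>m}(s_m-s_k)^{-2},\qquad m=q,p.$$
One might fear that an unfavorable $S$ could crowd the singular values together and make the interval uninformative. This cannot happen. In this subsection, $K$ is a fixed constant.

**Lemma 1** *Under A1g, for each fixed $m\ge1$, $G_m=O_P(n^{1/3})$ uniformly over all $S$ and all $\Sigma\ge I/K$.*

**Proposition 3** *(i) Under A1g, uniformly over $I/K\le\Sigma\le KI$ and over all $S$ with $s_{q+1}(S)\le K\sqrt n$,*
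$$\tilde\Delta-\Delta=O_P(n^{2/3}),$$
*and interval (5) has length $O_P(n^{2/3}\ln\ln n)$. Along sequences with $1/\rho=O_P(1)$, the exponent $2/3$ can be replaced by $1/2$.*

*(ii) Let $\Sigma=I$, $(q,p)=(0,1)$ and $K>\gamma^{-1/4}$. There is $c_0>0$ such that every sequence of estimators $\bar\Delta$ satisfies*
$$\liminf\ \sup_{\operatorname{rank}S=1,\ \|S\|\le K\sqrt n}\Pr\left(|\bar\Delta-\Delta|\ge c_0n^{2/3}\right)\ge1/2.$$

In the units of $L_p$, the error is of order $n^{-3/2}$ for separated weak factors and of order $n^{-4/3}$ in the worst case. The proof of (ii) uses factors whose strength is within $O(n^{-1/3})$ of the detection threshold.

## 4 Conclusion

We have shown how to attach a measure of uncertainty to loss-based comparisons of factor models. With separated eigenvalues and dispersed eigenvectors, a $t$-test is valid under unknown local dependence in both dimensions. With Gaussian errors of known covariance, finite sample inference is possible for every common component, and the worst-case rate under weak factors is $n^{-4/3}$.

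Several questions remain. We do not treat unknown non-Gaussian errors and unseparated eigenvalues at the same time. Assumption A1 needs known neighborhoods, so it does not nest Onatski's setting, in which one of the two covariance matrices may be unknown and dense. Accordingly, our standard errors are for estimator (2), and not for his estimators based on eigenvalues alone. Finally, all our results concern differences of losses and not their levels.

## 5 Appendix

### 5.1 Known results

**(R1)** (Candès, Sing-Long and Trzasko, 2013.) Let $n\le T$, and complete the $v_j$ to an orthonormal basis. At distinct positive singular values, the Jacobian of $X\mapsto\sum_jf_j(s_j)u_jv_j'$ has the following orthonormal eigenvectors and eigenvalues:

- $u_jv_j'$, with eigenvalue $f_j'$;
- $(u_jv_k'\pm u_kv_j')/\sqrt2$ for $j<k\le n$, with eigenvalue $(f_j\mp f_k)/(s_j\mp s_k)$;
- $u_jv_k'$ for $k>n$, with eigenvalue $f_j/s_j$.

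The matrix $H$ corresponds to $f_j(s)=s\mathbf 1[q<j\le p]$.

**(R2)** (Talagrand, 1995.) Let $f$ be a function of independent shocks. Suppose that for each realization there are nonnegative weights, of Euclidean norm at most $L$, such that changing any set of shocks lowers $f$ by at most the sum of their weights. Then $\Pr(|f-\operatorname{med}f|>y)\le4\exp(-y^2/(4L^2))$.

**(R3)** (Boucheron et al, 2005.) Let $f^{\{j\}}$ be $f$ with the $j$-th shock redrawn. For $k\ge2$, the $L^k$ norm of $f-Ef$ is at most $C_k$ times that of $(\sum_j(f-f^{\{j\}})^2)^{1/2}$.

**(R4)** (See Bellec and Zhang, 2021.) For a standard Gaussian vector $Z$ and a smooth vector field $f$, $E|\langle Z,f\rangle-\operatorname{div}f|^2\le E|f|^2+E|\nabla f|^2$.

**(R5)** (Ramírez, Rider and Virág, 2011; Bloemendal and Virág, 2013.) Let the columns of $X$ be i.i.d. $N(0,I+\delta\ell\ell')$ with $|\ell|=1$. Suppose that $\delta=0$, or that $\delta=\sqrt{n/T}(1+\tau n^{-1/3})$ with fixed $\tau$. Then any fixed number of the largest of the variables $n^{-1/3}(s_j^2-(\sqrt n+\sqrt T)^2)$ converge jointly in distribution to finite, almost surely distinct limits. The first limit diverges to $+\infty$ in probability as $\tau\to\infty$.

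### 5.2 Three auxiliary lemmas

In this and the next subsection, $x\prec y$ means $|x|\le n^{o(1)}y$. The factor $n^{o(1)}$ is non-random and uniform over cells, but may depend on the fixed order of a derivative or moment. An event is *overwhelming* if its probability is $1-O(n^{-M})$ for every $M$. Two cells are *near* if a chain of at most ten neighbors joins them. Each cell is near $\prec1$ cells.

For an $n\times T$ matrix $Y$, write $\mathbf Y=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}$. Let $E_a$ be the indicator matrix of cell $a$. Let $P$ be the projection on the eigenvectors of $\mathbf X$ with eigenvalues $s_1,\dots,s_p$. For $a=(i,t)$, put
$$w_a^2=|P\mathbf E_a|^2=P_{ii}+P_{n+t,n+t},\qquad\text{so that}\quad\sum_aw_a^2=p(n+T)/2.$$
Let $\mathcal U$ be the set of matrices with $\rho\ge1/(8K)$ and $s_p\ge\sqrt n/(8K)$.

**Lemma 2** *Let $\psi=\varphi_m/\sqrt n$ with $m\in\{q,p\}$. On $\mathcal U$, for each fixed $k\ge2$:*

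*(a) $|\nabla^k\psi|\prec1$.*

*(b) $|\nabla^{k-1}\partial_Y\psi|\prec n^{-1/2}|Y|$ for every direction $Y$, and $|\nabla\partial_a\psi|\prec n^{-1/2}w_a$.*

*(c) $\sum_{a\text{ near }b}|\nabla^{k-2}\partial_a\partial_b\psi|^2\prec\max_aw_a^2$.*

*(d) $|\partial_{a_1}\cdots\partial_{a_k}\psi|\prec n^{(1-k)/2}\max_jw_{a_j}^2$.*

*Moreover, (e) $|\nabla^kP_{ii}|^2\prec P_{ii}/n+n^{-2}$ for $k\ge1$ and $i\le n+T$.*

**Proof:** We may assume that $m\ge1$. Integrate over the boundary of the union of the discs with centers $s_j$ and radii $s_j/(16K)$, $j\le m$. On this contour, $R=z(z-\mathbf X)^{-1}$ satisfies $\|R\|\prec1$. The $k$-th derivative of $\psi$ in directions $Y_1,\dots,Y_k$ is a sum, over orderings of the directions, of terms
$$\frac{1}{2\pi \mathrm i\sqrt n}\oint z^{1-k}\operatorname{tr}(R\mathbf Y_1\cdots R\mathbf Y_k)\,dz,$$
and $n^{-1/2}\oint|z|^{1-k}|dz|\prec n^{(1-k)/2}$.

Split each $R$ into its parts on the top $m$ eigenvectors and on their complement. The term with only complementary parts is analytic inside the contour and integrates to zero. Every other term has a *marked* factor of rank at most $p$, which is unchanged by multiplication by $P$ on either side.

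Suppose that $l\ge1$ of the directions run over all $E_a$, while the rest are fixed. The running directions cut the cyclic product into segments $M_1,\dots,M_l$. Writing out the trace shows that the sum of its squared moduli is at most $4^l\prod_j|M_j|^2$. Let the fixed directions have unit norm. Then $|M_j|^2\prec n$ always, and $|M_j|^2\prec1$ if $M_j$ contains a marked factor or a fixed direction. If a marked factor is adjacent to a fixed $\mathbf E_a$ within $M_j$, then $|M_j|^2\prec w_a^2$.

For (a), these bounds give a squared norm $\prec n^{1-k}n^{k-1}$. For (b), they give $n^{1-k}n^{k-2}$ and $n^{-1}w_a^2$. For (d), the marked factor stands between two fixed directions. Part (c) for $k=2$ follows from (d).

Consider (c) for $k\ge3$. If $\mathbf E_a$, $\mathbf E_b$ and the marked factor lie in one segment, the contribution is
$$\prec n^{1-k}n^{k-3}\sum_{a\text{ near }b}(w_a^2+w_b^2)\prec n^{-1}.$$
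Otherwise two segments are $\prec1$, and the contribution is $\prec n^{1-k}n^{k-4}n^2=n^{-1}$. Since $n^{-1}\prec\max w_a^2$, (c) follows.

For (e), differentiate $P_{ii}=(2\pi \mathrm i)^{-1}\oint(z-\mathbf X)^{-1}_{ii}dz$ with $m=p$. The squared prefactor is $\prec n^{-k}$. There are $k$ segments, one of which contains the projection on coordinate $i$. The product of their squared norms is $\prec P_{ii}n^{k-1}$ if the marked factor lies in that segment, and $\prec n^{k-2}$ otherwise. □

**Lemma 3** *Suppose that A1 holds with $e^1=0$, A2 holds, and $\liminf\Pr(\mathcal D)>0$. Then there is a non-random $\theta$ and an overwhelming event $\mathcal G$ on which*
$$\rho\ge\frac1{2K},\quad s_p\ge\frac{\sqrt n}{2K},\quad \frac\theta2\le s_{q+1}\le2\theta,\quad \max_aw_a^2\prec n^{-4/5},$$
*and on which $D=S-\hat S_p$ satisfies $|D|\prec\sqrt n$ and $\max_a|D_a|\prec n^{1/10}$.*

**Proof:** Let $Y=\sum_{j\le m}u_jv_j'$. For every $\tilde X$ we have $\sum_{j\le m}s_j(\tilde X)\ge\langle Y,\tilde X\rangle$, with equality at $X$. Give each shock the weight $2K\sum|Y_a|$, where the sum runs over the cells that it affects. Then (R2) applies with $L\prec1$. Hence, with overwhelming probability, $s_1,\dots,s_{p+1}$ lie within $n^{1/10}$ of non-random numbers. This event intersects $\mathcal D$, which gives the first three claims.

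Set $P_{ii}=0$ outside $\mathcal U$, and let $\pi_i=EP_{ii}$. Redrawing a shock changes at most $K$ cells, each by at most $2K$. Expand the resulting change of $P_{ii}$ at $X$ to a large fixed order. The remainder is negligible because the $k$-th partial derivatives are $\prec n^{-k/2}$ on $\mathcal U$. Each partial derivative occurs for $\prec1$ shocks. So, by Lemma 2(e), the sum of the squared changes is $\prec P_{ii}/n+n^{-2}$ with overwhelming probability.

By (R3), the $L^k$ norm $y$ of $P_{ii}-\pi_i$ satisfies $y^2\prec(\pi_i+y)/n+n^{-2}$. Thus $y\prec\sqrt{\pi_i/n}+1/n$. It follows that, with overwhelming probability, $|P_{ii}-\pi_i|\le\pi_i/2+n^{-9/10}$ for all $i$. This event intersects $\mathcal D$, so $\pi_i\prec n^{-4/5}$, and the bound on $w_a$ follows.

The cells can be split into $K$ classes, none of which contains two distinct neighbors. Within a class, the errors are independent, centered and bounded. The standard norm bound for such matrices gives $\|e\|\prec\sqrt n$ with overwhelming probability. Let $S_p$ be a best rank $p$ approximation to $S$. From $|X-\hat S_p|\le|X-S_p|$ we get
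$$|D|^2\le|S-S_p|^2+2\sqrt{2p}\,\|e\|\,(|D|+|S-S_p|),$$
so $|D|\prec\sqrt n$. Finally, $\hat S_p=X\sum_{j\le p}v_jv_j'$ and the rows of $X$ have norm $\prec\sqrt n$. The entries of $\hat S_p$ are therefore $\prec n^{1/2-2/5}$. □

We adopt the following conventions under the assumptions of Lemma 3. All derivatives of $\varphi_p$ and $\varphi_q$ are set to zero outside $\mathcal U$. Every quantity whose expectation we take is then bounded by a power of $n$, so the complement of $\mathcal G$ contributes negligibly.

All functions considered below are polynomials of bounded degree, with polynomially bounded coefficients, in $e=X-S$ and in these derivatives. By Lemma 2(d), their $k$-th partial derivatives are $\prec n^{C-k/2}$, with $C$ independent of $k$. On $\mathcal G$, a change of $\prec1$ cells by amounts $\prec n^{1/10}$ does not leave $\mathcal U$. After such a change, any of these functions or their derivatives equals its Taylor polynomial at $X$, of a large fixed degree, up to $O(n^{-100})$. We omit these remainders.

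For an array-valued function $f$ of $X$, write $f=O^*(y)$ if $|\nabla^kf|\prec y$ on $\mathcal G$ for every fixed $k\ge0$. By Leibniz's rule, multiplying each entry of $f$ by an entry of $e$ preserves this property.

**Lemma 4** *Let $\zeta_a\prec1$ be a zero mean function of the errors in a set $C_a$ of neighbors of $a$. Let superscript $[a]$ denote evaluation after the errors at all neighbors of $C_a$ are set to zero.*

*(i) If $f_a=f_a^{[a]}$ for all $a$, then*
$$E\Big(\sum_a\zeta_af_a\Big)^2\prec E\sum_af_a^2+E\sum_{a,b}\big(f_a-f_a^{[b]}\big)^2.$$

*(ii) If $(f_a)=O^*(y)$ with $y\ge1/n$, then $E(\sum_a\zeta_af_a^{[a]})^2\prec y^2$. If also $\sum_a|f_a-f_a^{[a]}|\prec y$ on $\mathcal G$, then $E|\sum_a\zeta_af_a|\prec y$.*

*The same holds for sums indexed by pairs of neighbors.*

**Proof:** If no cell of $C_a$ neighbors a cell of $C_b$, then
$$E\,\zeta_a\zeta_bf_af_b=E\,\zeta_a\zeta_b\big(f_a-f_a^{[b]}\big)\big(f_b-f_b^{[a]}\big).$$
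Indeed, in each of the three added products, either $\zeta_a$ or $\zeta_b$ is independent of all other factors. For each $a$, only $\prec1$ indices $b$ are not of this kind. The inequality $2|xy|\le x^2+y^2$ now gives (i).

For (ii), apply (i) to $f_a^{[a]}$ and expand at $X$. Write $[ab]$ for applying both $[a]$ and $[b]$. The expansion of $f_a^{[a]}-f_a^{[ab]}$ has $\prec1$ terms. Each is a coefficient $\prec1$ times a partial derivative of $f_a$ with at least one index near $b$. A given derivative therefore occurs for $\prec1$ values of $b$, and the sum of squares is $\prec y^2$. Similarly, $\sum_a(f_a^{[a]})^2\prec y^2$. The last claim follows from the triangle inequality. The argument for pairs is identical. □

### 5.3 Proof of Proposition 1

Part (ii) follows from (i) by passing to subsequences along which $\Pr(\mathcal D)$ converges.

In proving (i), we may take $e^1=0$. Indeed, outside an event of vanishing probability, $\mathcal D$ implies the same event for $S+e^0$ with $K$ doubled. Furthermore, in a neighborhood of $\mathcal G$, the quantities $\Delta$, $\hat\Delta$, $\sigma^2$ and $\hat\sigma^2$ have Lipschitz constants bounded by a power of $n$.

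Divide $\varphi$, $g$, $H$, $\Delta$, $\hat\Delta$, $\sigma$ and $\hat\sigma$ by $\theta$, and keep the same notation. Since $\sqrt n\prec\theta$, parts (a)–(d) of Lemma 2 hold for $\varphi$. We refer to them by their letters. On $\mathcal G$,
$$g=O^*(1),\qquad|g_a|\prec w_a^2\prec n^{-4/5},\qquad\sum_aw_a^4\prec n^{1/5},\qquad\frac1{4K}\le\sigma^2\prec1.\tag{6}$$
In particular, the asserted bound on $\sigma$ holds.

Take $C_a=\{a\}$, and define
$$A_a=e_ag_a^{[a]},\qquad W=\sum_aA_a,\qquad\Gamma=\sum_aA_a\big(W-W^{[a]}\big).$$
Expansion at $X$ gives $(A_a)=O^*(1)$ and, on $\mathcal G$, $\max|A_a|\prec n^{-4/5}$. Let $\tilde\Sigma_{ab}=e_ae_b\mathbf 1[a\sim b]$, and let $\tilde\sigma^2$ be (3) with $\tilde\Sigma$ in place of $\Sigma$.

*Step 1: $E|\Gamma-\tilde\sigma^2|\prec n^{-2/5}$.* Put $M_{ca}=\mathbf 1[a\not\sim c]\,(g_c^{[c]}-g_c^{[ac]})$. Then
$$W-W^{[a]}=\sum_{c\sim a}A_c+\sum_ce_cM_{ca}.\tag{7}$$
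For $a\not\sim c$ we have $g_a^{[a]}=M_{ac}+g_a^{[ac]}$. Therefore
$$\Gamma=\sum_{a\sim c}A_aA_c+\sum_{a,c}e_ae_cM_{ac}M_{ca}+\sum_ce_cQ_c^{[c]},\qquad Q=\sum_aA_a\big(g-g^{[a]}\big).\tag{8}$$

Every term in the expansions of $g_a^{[a]}-g_a$ and of $M_{ca}-\sum_{b\sim a}H_{cb}e_b$ involves a derivative of $\varphi$ with two near indices. By (c), both arrays have norm $\prec n^{-2/5}$ on $\mathcal G$. By the Cauchy–Schwarz inequality, the first two sums in (8) equal $\langle g,\tilde\Sigma g\rangle$ and $\operatorname{tr}[(\tilde\Sigma H)^2]$, up to errors $\prec n^{-2/5}$.

For the third sum, let $y$ be a non-random unit vector and put $\bar y_b=\sum_{a\sim b}y_a$, so that $|\bar y|\prec1$. Then
$$\sum_ay_a\big(g-g^{[a]}\big)=\sum_b\bar y_be_b\,\partial_bg+O^*(n^{-2/5}),$$
because the higher order terms have two near indices. The sum on the right is $O^*(n^{-1/2})$ by (b). If no derivative falls on $e_b$, use the direction $Y=(\bar y_be_b)$. If one does, the squared norm is $\sum_b\bar y_b^2|\nabla^j\partial_bg|^2\prec1/n$.

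These bounds are uniform in $y$. Hence, at each point of $\mathcal G$ and for each $j\ge0$, the linear map $y\mapsto\sum_ay_a\nabla^j(g-g^{[a]})$ has norm $\prec n^{-2/5}$. Leibniz's rule and $(A_a)=O^*(1)$ give $Q=O^*(n^{-2/5})$. Lemma 4(ii) now bounds the third sum in (8).

*Step 2: $E|\tilde\sigma^2-\sigma^2|\prec n^{-2/5}$.* With $H_a=\nabla g_a$,
$$\tilde\sigma^2-\sigma^2=\sum_{a\sim b}(e_ae_b-\Sigma_{ab})f_{ab},\qquad f_{ab}=g_ag_b+H_a'(\tilde\Sigma+\Sigma)H_b.\tag{9}$$
By (b) and (6), $\max_a|\nabla^kg_a|\prec n^{-1/2}$ for all $k\ge0$. Together with $g=O^*(1)$, this gives $(f_{ab})=O^*(n^{-1/2})$.

Set to zero the errors at the neighbors of $\{a,b\}$. By (c), the squared changes of $g_a,g_b,H_a,H_b$ sum over $a\sim b$ to $\prec n^{-4/5}$. The change of $\tilde\Sigma$ multiplies only entries $H_{ac}$ and $H_{bd}$ with $c$ near $a$ and $d$ near $b$, and (c) bounds these too. Thus the absolute changes of $f_{ab}$ sum to $\prec n^{-2/5}$, and Lemma 4(ii) applies.

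*Step 3: $\operatorname{Var}(\sigma^2)\prec n^{-4/5}$.* Write $\sigma^2=\langle J,\Omega J\rangle$, where $J=(g,H)$ and $\Omega=\Sigma\oplus(\Sigma\otimes\Sigma)$. We have $\|\Omega\|\prec1$. Let $J_j$ be the change of $J$ when shock $j$ is redrawn.

On $\mathcal G$, the matrix with columns $J_j$ has Euclidean norm $\prec1$ by (a). Its spectral norm is $\prec n^{-2/5}$, by (b) for the linear term of the expansion and by (c) for the others. Hence
$$\sum_j\big(2\langle J_j,\Omega J\rangle+\langle J_j,\Omega J_j\rangle\big)^2\prec n^{-4/5},$$
and (R3) gives the claim. With $\sigma_0^2=E\sigma^2$, Steps 1–3 and (6) yield
$$E|\Gamma-\sigma_0^2|\prec n^{-2/5},\qquad 1/\sigma_0\prec1.\tag{10}$$

*Step 4: $W/\sigma_0$ is asymptotically standard normal.* We use the characteristic function form of Stein's method (Tikhomirov, 1980). For each $a$, apply Lemma 4(i) to the last sum in (7). The expansion of $M_{ca}$ consists of derivatives of $g_c$ with an index near $a$. That of $M_{ca}-M_{ca}^{[d]}$ consists of derivatives that also have an index near $d$. Each derivative therefore occurs for $\prec1$ pairs $(a,d)$. By (a),
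$$\sum_aE\big(W-W^{[a]}\big)^2\prec1.$$

Since $e_a$ is independent of $(g_a^{[a]},W^{[a]})$, we have $E[A_a\exp(\mathrm i\xi W^{[a]})]=0$. Consequently,
$$\left|E\,W\exp(\mathrm i\xi W)-\mathrm i\xi E\,\Gamma\exp(\mathrm i\xi W)\right|\le\xi^2\sum_aE|A_a|\big(W-W^{[a]}\big)^2\prec\xi^2n^{-4/5}.$$
By (10), the characteristic function $\chi$ of $W/\sigma_0$ satisfies $\chi'(\xi)+\xi\chi(\xi)\to0$ locally uniformly. Hence $\chi(\xi)\to\exp(-\xi^2/2)$.

*Step 5: replacing errors by residuals in the estimator.* For an $n\times T$ matrix $y$, let $y_{(a)}$ agree with $y$ at the neighbors of $a$ and vanish elsewhere. Put
$$\Psi(y)=\sum_ay_a\left[g_a(X)-g_a(X-y_{(a)})\right].$$
By (1) and (2), $(\Delta-\hat\Delta)/2=W+\Psi(e)-\Psi(\hat e)$.

We work on $\mathcal G$, where $\hat e=e+D$ has entries $\prec n^{1/10}$. Expand $\Psi$ in $y$. By (d), for $y=e$ or $y=\hat e$, the terms of degree $k\ge4$ are $\prec n^{k/10}n^{(3-k)/2}\le n^{-1/10}$. The cubic terms of $\Psi(\hat e)$ and $\Psi(e)$ differ by
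$$\prec n^{1/5}n^{-1}|D|\Big(\sum_aw_a^4\Big)^{1/2}\prec n^{-1/5}.$$
The quadratic terms differ by
$$\sum_{a\sim b}D_aD_bH_{ab}+2\sum_ae_af_a,\qquad f_a=\sum_{b\sim a}H_{ab}D_b.$$
The first sum is $\prec|D|^2n^{-1/2}n^{-4/5}\prec n^{-3/10}$ by (d).

For the second sum, recall that $D=S-\nabla\varphi_p$. By (b), $|\nabla^kD_b|\prec1$ for $k\ge1$. By (c), the array $(H_{ab})_{a\sim b}$ is $O^*(n^{-2/5})$. Hence $(f_a)=O^*(n^{-3/10})$. Also, by (d),
$$\sum_a\big|f_a-f_a^{[a]}\big|\prec n^{-1}|D|\Big(\sum_aw_a^4\Big)^{1/2}+n^{-1/2}\sum_aw_a^4\prec n^{-3/10}.$$
Lemma 4(ii) gives $E|\sum_ae_af_a|\prec n^{-3/10}$. Thus
$$(\Delta-\hat\Delta)/2=W+o_P(n^{-1/20}).$$

*Step 6: replacing errors by residuals in the variance.* On $\mathcal G$, $|\hat\Sigma-\tilde\Sigma|\prec n^{1/10}|D|\prec n^{3/5}$ and $\|\hat\Sigma+\tilde\Sigma\|\prec n^{1/5}$. By (b), $\max_a|H_a|\prec n^{-9/10}$. The analog of (9) and the Cauchy–Schwarz inequality give
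$$\left|\langle g,\hat\Sigma g\rangle+\operatorname{tr}[(\hat\Sigma H)^2]-\tilde\sigma^2\right|\prec n^{3/5}\left(|g|\max_a|g_a|+n^{1/5}|H|\max_a|H_a|\right)\prec n^{-1/10}.$$
By Steps 2 and 3, both $\hat\sigma/\sigma_0$ and $\sigma/\sigma_0$ converge to one in probability. Together with Steps 4 and 5, this proves (i). □

### 5.4 Proof of Proposition 2

We use a Gaussian change of variables of the kind studied by Ramer (1974). The point is that the transformation is injective on an observable set, and that its likelihood ratio depends on $S$ only through $\Delta$.

Let $m\ge1$, $\rho_m=\rho_m(X)>0$ and $M=\hat S_m(X)$. We claim that, for all $Y$,
$$0\le\varphi_m(Y)-\varphi_m(X)-\langle M,Y-X\rangle\le|Y-X|^2/(2\rho_m).\tag{11}$$
By the Eckart–Young theorem, the middle expression is the maximum, over $B$ of rank at most $m$, of
$$\langle Y-M,B-M\rangle-|B-M|^2/2.$$
Taking $B=M$ gives the lower bound.

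If $\rho_m<1$, then $M$ is also a best rank $m$ approximation to $M+(X-M)/(1-\rho_m)$. Hence
$$\langle X-M,B-M\rangle\le(1-\rho_m)|B-M|^2/2.$$
This is trivially true when $\rho_m=1$. The maximand is therefore at most $\langle Y-X,B-M\rangle-\rho_m|B-M|^2/2$, and (11) follows.

Subtracting (11) for $q$ from (11) for $p$, we obtain
$$|\varphi(Y)-\varphi(X)-\langle g(X),Y-X\rangle|\le|Y-X|^2/(2\rho(X)).$$
This implies that $\|H\|\le1/\rho$ and that
$$|\langle g(Y)-g(X),Y-X\rangle|\le|Y-X|^2/\min(\rho(X),\rho(Y)).\tag{12}$$

Consider the map $X\mapsto X+\lambda\Sigma g(X)$ on the open set $\{\rho>|\lambda|\|\Sigma\|\}=\{|\lambda|\kappa<1\}$. If distinct $X$ and $Y$ in this set had the same image, (12) would give
$$\langle Y-X,\Sigma^{-1}(Y-X)\rangle=-\lambda\langle g(Y)-g(X),Y-X\rangle<|Y-X|^2/\|\Sigma\|,$$
which is impossible. So the map is injective. The eigenvalues of $\Sigma H$ are real and at most $\kappa$ in absolute value, so its Jacobian determinant is positive. Its image has $N(S,\Sigma)$ probability at most one. Changing variables, we get
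$$E\left\{\mathbf 1[|\lambda|\kappa<1]\det(I+\lambda\Sigma H)\exp\left(-\lambda\langle e,g\rangle-\lambda^2\langle g,\Sigma g\rangle/2\right)\right\}\le1.$$
Apply $\ln(1+y)\ge y-y^2/(2(1-|y|))$ to the eigenvalues of $\lambda\Sigma H$. Since $\operatorname{tr}(\Sigma H)-\langle e,g\rangle=(\tilde\Delta-\Delta)/2$, this proves (4).

For non-random $x,y>0$, Markov's inequality with $\lambda=\pm1/y$ gives
$$\Pr\left(y>\kappa,\ \ \frac{|\tilde\Delta-\Delta|}2\ge xy+\frac{\sigma^2}{2(y-\kappa)}\right)\le2\exp(-x).\tag{13}$$
Use (13) with $y_j=2^j\|\Sigma\|$ and $x_j=\ln(2j(j+1)/\alpha)$ for $j\ge1$. With probability at least $1-\alpha$, none of these events occurs.

Now let $k$ and $x$ be as in the proposition, and put $y^*=\kappa+\sigma/\sqrt{2x}$. Then $\|\Sigma\|<y^*\le\kappa+\sigma$. The first $j$ with $y_j\ge y^*$ satisfies $j\le k$ and $y_j<2y^*$. Therefore
$$\frac{|\tilde\Delta-\Delta|}2\le2xy^*+\frac{\sigma^2}{2(y^*-\kappa)}=2\kappa x+\frac32\sigma\sqrt{2x}.\qquad\square$$

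### 5.5 Proof of Lemma 1

By transposition, assume that $n\le T$. Write $e=Z/\sqrt{2K}+e'$, where $Z$ has i.i.d. $N(0,1)$ entries and $e'$ is an independent nondegenerate Gaussian matrix. Condition on $e'$ and rescale. It then suffices to consider $X=S+Z$, where $S$ has distinct positive singular values.

*Step 1: pure noise is the least favorable case.* We adapt to singular values the comparison of eigenvalue gaps of Mangoubi and Vishnoi (2023). The singular values of a matrix Brownian motion started at $S$ do not collide, and for $T>n$ they stay positive. They solve
$$ds_j=d\beta_j+\frac12\left[\frac{T-n}{s_j}+\sum_{k\ne j}\left(\frac1{s_j-s_k}+\frac1{s_j+s_k}\right)\right]dt,$$
where the $\beta_j$ are independent Brownian motions (Bru, 1989). For $T=n$, the same equation holds when $s_n$ is given the sign of the determinant.

Put $h_j=s_j-s_{j+1}$ for $j<n$. Put $h_n=s_n$ if $T>n$, and $h_n=s_{n-1}+s_n$ if $T=n$. Every $s_j\pm s_k$ with $j<k$ is a nonnegative combination of $h_1,\dots,h_n$. If $T>n$, so is every $s_j$. For $j<n$, twice the drift of $h_j$ equals
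$$\frac2{h_j}-\frac{(T-n)h_j}{s_js_{j+1}}-\sum_{k\ne j,j+1}\left[\frac{h_j}{(s_j-s_k)(s_{j+1}-s_k)}+\frac{h_j}{(s_j+s_k)(s_{j+1}+s_k)}\right].$$
For $T>n$, twice the drift of $h_n$ equals
$$\frac{T-n}{h_n}-\sum_{k<n}\frac{2h_n}{(s_k-s_n)(s_k+s_n)}.$$
For $T=n$, it is that of $h_{n-1}$ with $s_n$ replaced by $-s_n$. In every case, the drift $b_j(h)$ of $h_j$ is nondecreasing in $h_k$ for $k\ne j$.

The drift is locally Lipschitz on the positive orthant. We can therefore drive the solutions $h$ and $h^0$, started from $S$ and from $\varepsilon S$ with $0<\varepsilon<1$, by the same $\beta$. Their difference is differentiable in time. Whenever $h_j^0>h_j$,
$$\frac d{dt}(h_j^0-h_j)\le b_j(h^0\vee h)-b_j(h)\le C\sum_k(h_k^0-h_k)_+,$$
where $C$ is finite on each path over $[0,1]$. Initially $h^0\le h$, so Gronwall's inequality gives $h^0\le h$ at time one. The sum $G_m$ is nonincreasing in $h$. Letting $\varepsilon\to0$, we obtain
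$$\Pr(G_m(S+Z)>y)\le\Pr(G_m(Z)\ge y).$$

*Step 2: the bound for pure noise.* We use a second moment form of the loop equation argument of Bourgade, Mody and Pain (2022). Let $X=Z$, and put
$$\mu_j=\frac{s_j^2}T,\quad\gamma_n=\frac nT,\quad z=(1+\sqrt{\gamma_n})^2+\mathrm iT^{-2/3},\quad r_j=\frac1{z-\mu_j},\quad\bar r=\frac1T\sum_jr_j.$$
Let $y=T^{1/3}|\operatorname{Im}\bar r|$. Then $\sum_j|r_j|^2=T^{4/3}y$, and
$$V=\sum_j(1+\mu_j)|r_j|^2\le CT^{4/3}(1+y).$$

Consider $f(Z)=(z-ZZ'/T)^{-1}Z$, which corresponds to $f_j=s_jr_j$ in (R1). The eigenvalues of its Jacobian are $r_j^2(z+\mu_j)$, $r_jr_k(z\pm s_js_k/T)$, and $r_j$, the last with multiplicity $T-n$. Put $U=\langle Z,f\rangle-\operatorname{div}f$. By (R4), $E|U|^2\le CE(TV+V^2)$. Summing the eigenvalues, we find
$$z\bar r^2-(z-1+\gamma_n)\bar r+\gamma_n=-\Big(U+\sum_j\mu_jr_j^2\Big)\Big/T^2.$$

The quadratic on the left has discriminant
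$$\big(z-(1+\sqrt{\gamma_n})^2\big)\big(z-(1-\sqrt{\gamma_n})^2\big)=O(T^{-2/3}).$$
Its vertex $(z-1+\gamma_n)/(2z)$ has imaginary part $O(T^{-2/3})$. Completing the square gives $y^2\le C(1+y+T^{-4/3}|U|)$. Hence $Ey^4\le C(1+Ey^2)$. Since $y$ is bounded for each $T$, it follows that $Ey^4=O(1)$. Thus $\sum_j|r_j|^2=O_P(T^{4/3})$.

By (R5),
$$\max_{k>m}\frac{|z-\mu_k|}{\mu_m-\mu_k}\le1+\frac{|z-\mu_m|}{\mu_m-\mu_{m+1}}=O_P(1).$$
Finally, $s_m-s_k\ge T(\mu_m-\mu_k)/(2s_1)$. Therefore $G_m=O_P(T^{-1}T^{4/3})$. □

### 5.6 Proof of Proposition 3

*Part (i).* By (R1), $\nabla\hat S_m$ has at most $m(n+T)$ nonzero eigenvalues, all positive. Those that exceed one are
$$\frac{s_j}{s_j-s_k}\le1+\frac{s_{m+1}}{s_m-s_k},\qquad j\le m<k.$$
Hence
$$|\nabla\hat S_m|\le\sqrt{m(n+T)}+s_{m+1}\sqrt{mG_m},\qquad1/\rho_m\le1+s_{m+1}\sqrt{G_m}.$$
Since $\Sigma\le KI$, we have $E\|e\|\le\sqrt K(\sqrt n+\sqrt T)$. So $s_{q+1}=O_P(\sqrt n)$ by Weyl's inequality. Lemma 1 now gives $\sigma+\kappa=O_P(n^{2/3})$, which implies the bound on the length of (5). For the estimation error, use (13) with $y=2Mn^{2/3}$, where the constant $M$ is so large that $\sigma+\kappa\le Mn^{2/3}$ with probability close to one.

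If $1/\rho=O_P(1)$, then $|\nabla\hat S_m|\le\sqrt{m(n+T)}/\rho_m$ gives $\sigma+\kappa=O_P(\sqrt n)$, and the same argument applies.

*Part (ii).* Draw $S=\sqrt\delta\,\ell f'$, where $\ell$ is uniform on the unit sphere, $f\sim N(0,I_T)$ is independent of $\ell$, and $\delta=\sqrt{n/T}(1+\tau n^{-1/3})$. With probability approaching one, $S$ belongs to the stated class. It therefore suffices to bound the probability of a large error under this prior.

Let $\ell_j=u_j'\ell$ and $\omega=\delta/(1+\delta)$. Given $(X,\ell)$, the vector $f$ is Gaussian with mean $\sqrt\delta X'\ell/(1+\delta)$ and covariance $I/(1+\delta)$. Thus
$$u_1'Sv_1=\omega s_1\ell_1^2+O_P(1),\qquad\Delta=s_1^2-2\omega s_1^2\ell_1^2+O_P(\sqrt n).\tag{14}$$

We first show that $\ell_1^2$ is not too small. Let $\delta_0=\sqrt{n/T}$, and let $s_1^0$ be the largest singular value of $e+\sqrt{\delta_0}\,\ell f'$. By (R5), we can fix $\tau$ so large that $s_1-s_1^0\ge n^{-1/6}$ with probability at least $0.9$ for large $n$. Evaluating the latter matrix at $u_1$ and $v_1$ gives
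$$s_1-s_1^0\le\big(1-\sqrt{\delta_0/\delta}\big)\,u_1'Sv_1,$$
where the factor in brackets is positive and $O(n^{-1/3})$. Put
$$r=n^{1/3}(\ell_1^2+\ell_2^2),\qquad\nu=\omega n^{-1/3}(s_1^2-s_2^2)/2.$$
By (14) and (R5), there are constants $c_1,C_1>0$ such that $r\ge c_1$ and $\nu\le C_1$ with probability at least $0.8$ for large $n$.

The posterior density of $\ell$ on the sphere is proportional to $\exp(\omega\sum_js_j^2\ell_j^2/2)$. Given $(X,r)$, the variable $y=n^{1/3}\ell_2^2=r-n^{1/3}\ell_1^2$ therefore has density proportional to
$$y^{-1/2}(r-y)^{-1/2}\exp(-\nu y),\qquad0<y<r.$$
Suppose that $r\ge c_1$ and $\nu\le C_1$. Integrating over $(0,c_1)$ shows that the normalizing constant is at least $c_2r^{-1/2}$, with $c_2>0$. The displayed function is at most $\sqrt{2/r}\,(y^{-1/2}+(r-y)^{-1/2})$. So every interval of length $2\varepsilon$ has conditional probability at most $C_2\sqrt\varepsilon$.

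Choose $\varepsilon$ with $C_2\sqrt\varepsilon\le0.1$. Then every estimator of $n^{1/3}\ell_1^2$ errs by more than $\varepsilon$ with probability at least $0.7$. By (14), with probability at least $0.7-o(1)$,
$$|\bar\Delta-\Delta|\ge2\omega s_1^2\varepsilon n^{-1/3}-n^{3/5}.$$
Both $\omega$ and $s_1^2/n$ have positive limits, which completes the proof. □
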